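\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{A short proof of boundedness for the t-SNE gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeong and Wu proved that, for a large sample from a compact manifold and a perplexity proportional to the sample size, the gradient flow of t-SNE in the plane is bounded and the Kullback-Leibler (KL) divergence has a global minimizer. We give a short, self-contained proof of both theorems under the same condition on the sample size. The monotonicity of one Gaussian sum replaces their packing argument, and a direct estimate on the sample replaces their analysis of the continuum entropy.
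\end{abstract}

\section{Introduction}

The t-distributed stochastic neighbor embedding (t-SNE) \cite{vdMH}, a variant of SNE \cite{HR}, represents high-dimensional data by points in the plane. It encodes the data and the planar points as two probabilities $P$ and $Q$ on pairs of indexes, and moves the planar points so as to decrease the KL-divergence between them. This cost stays bounded when a configuration is dilated to infinity. Its decrease alone therefore does not confine the points, and it is not clear that its infimum is attained.

Much of the theory of t-SNE concerns the recovery of clusters \cite{AHK,LS} or the limit of large samples \cite{AF,GA,MP}. For a fixed sample, Weinkove \cite{W} showed that the diameter of the embedding grows at most like $t^{1/4}$ under the gradient flow, and that this rate occurs for some $P$. Boundedness thus requires a condition on the input. For large samples from a compact manifold, with perplexity proportional to the sample size, Jeong and Wu \cite{JW} obtained the following two results.

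\begin{Thm}[Main theorem 1, rough statement]
Every trajectory of the t-SNE gradient flow in $\R^2$ is bounded.
\end{Thm}

\begin{Thm}[Main theorem 2, rough statement]
The KL-divergence attains its infimum.
\end{Thm}

The precise statements are Theorems \ref{thm: bounded} and \ref{thm: minimizer}, which are \cite[Theorems 6.15 and 6.17]{JW}. Recent work \cite{HM} still refers to \cite{JW} for these results, and we know of no other proof. Our purpose is to give a simpler one.

We keep the strategy of \cite{JW}. In a large configuration of bounded cost, all points are far apart. In the plane this forces $Q$ to be more concentrated than $P$, and then the second moment of the configuration decreases along the flow. The work lies in one estimate for $P$ and one for $Q$, and we replace the proofs of both.

For $P$, one needs a lower bound on the Gaussian bandwidths. In \cite{JW} it comes from a comparison of the discrete entropy with a continuum entropy, asymptotics of Gaussian integrals in normal coordinates, and monotonicity of the perplexity. Gu and Auffinger \cite[Section 3]{GA}, extending \cite{AF}, avoid such asymptotics for densities on $\R^d$ by separating a small ball from its complement. They then return to the sample by uniform convergence and monotonicity. We make the same separation directly on the sample, using the classical comparison of the Shannon entropy with the R\'enyi entropy of order $1/2$ \cite{R}. Neither a continuum entropy nor monotonicity is needed.

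For $Q$, one needs a lower bound on $\sum q_{ij}^2$. In \cite{JW} the kernel is replaced by the inverse squared distance, the points are ordered by nearest neighbor distance, and families of disjoint discs are rearranged into annuli. We keep the original kernel, and write its sum and the sum of its squares as two integrals of one function whose derivative is bounded below. Gaussian mixtures and Fourier positivity are standard tools for pair energies \cite{S,CK}, although we have not seen them used for this estimate.

The two estimates show that shrinking a large configuration lowers its cost, and each main theorem follows from this in a few lines. In particular, the minimizer is obtained without using the flow.

Sections 2 and 3 fix the definitions and hypotheses. Section 4 estimates $P$, Section 5 differentiates the cost along dilations, and Section 6 estimates $Q$ and proves the main theorems. All logarithms are natural, $\sum_{i\neq j}$ runs over ordered pairs, and $B_r(z)$ is the open ball in $\R^d$ with center $z$ and radius $r$.

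\section{t-SNE algorithm}

Let $x_1,\dots,x_n\in\R^d$, where $n\geq2$. For $i\neq j$, the input affinities are
\begin{equation}\label{eqn: p}
p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\sigma_i^2)}{\sum_{k|k\neq i}\exp(-\|x_i-x_k\|^2/2\sigma_i^2)},
\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n}.
\end{equation}
Given the \emph{perplexity} $Perp$, each bandwidth $\sigma_i>0$ is chosen to solve
\begin{equation}\label{eqn: perp}
e^{H(P_i)}=Perp,\qquad H(P_i)=-\sum_{j|j\neq i}p_{j|i}\log p_{j|i}.
\end{equation}
For a configuration $\Y=(y_1,\dots,y_n)\in(\R^2)^n$, the output affinities $q_{ij}$ are defined by
\[
w_{ij}=\frac{1}{1+\|y_i-y_j\|^2},\qquad Z=\sum_{i\neq j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}{Z}.
\]
Both $P=(p_{ij})$ and $Q=(q_{ij})$ have positive entries with sum $1$. Writing $H(P)=-\sum_{i\neq j}p_{ij}\log p_{ij}$, the cost is the smooth function
\begin{equation}\label{eqn: cost}
\cost(\Y)=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}}
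=-H(P)-\sum_{i\neq j}p_{ij}\log w_{ij}+\log Z.
\end{equation}
We put $\|\Y\|^2=\sum_i\|y_i\|^2$, and call $\Y$ \emph{centered} if $\sum_iy_i=0$.

\section{Conditions for analysis}

The following conditions hold in the rest of the paper. The measure $\mu$ is a probability measure on $\R^d$ with compact support $\M$ and no atoms. The data lie in $\M$, and their empirical measure $\mu_n=\frac1n\sum_i\delta_{x_i}$ satisfies
\[
W_1(\mu_n,\mu)\leq\epsilon(n),\qquad \lim_{n\to\infty}\epsilon(n)=0.
\]
Here $W_1(\mu_n,\mu)$ is the infimum of $\int\|x-x'\|\,d\gamma(x,x')$ over all couplings $\gamma$ of $\mu_n$ and $\mu$. Finally,
\[
Perp=\zeta(n-1)\quad\text{for a fixed }\zeta\in(0,1).
\]
This includes the setting of \cite{JW}, where $\M$ is a compact $C^2$ manifold, possibly with Lipschitz boundary, and $\mu$ has a density on $\M$ bounded away from $0$ and $\infty$.

We fix $r>0$ and $a>0$, depending only on $\mu$ and $\zeta$, such that
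\begin{equation}\label{eqn: balls}
\mu(B_{4r}(z))\leq\frac{\zeta}{5}\quad\text{and}\quad\mu(B_r(z))\geq2a\qquad\text{for all }z\in\M.
\end{equation}
Such an $r$ exists, since otherwise the centers of shrinking balls of mass greater than $\zeta/5$ would accumulate at an atom. To find $a$, cover $\M$ by finitely many balls of radius $r/2$ with centers in $\M$. Each has positive mass, and every $B_r(z)$ with $z\in\M$ contains one of them.

\section{Perplexity}

A narrow Gaussian puts almost all its weight on a small fraction of the sample, which is incompatible with perplexity $\zeta(n-1)$. The next proposition makes this quantitative.

\begin{Prop}\label{prop: sigma}
There are $\underline\sigma>0$, depending only on $\mu$ and $\zeta$, and $N_0$, depending also on the sequence $\epsilon$, such that $\sigma_i\geq\underline\sigma$ for all $i$ whenever $n>N_0$.
\end{Prop}

\begin{proof}
Choose $N_0$ so that $1/n+\epsilon(n)/r\leq\min\{a,\zeta/20\}$ for $n>N_0$, and fix $i$. The integrals of a $1/r$-Lipschitz function against $\mu_n$ and $\mu$ differ by at most $\epsilon(n)/r$. Applying this to radial cutoff functions and using \eqref{eqn: balls}, we get
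\[
\mu_n(B_{2r}(x_i))\geq2a-\frac{\epsilon(n)}{r}\geq a+\frac1n,
\qquad
\mu_n(B_{3r}(x_i))\leq\frac\zeta5+\frac{\epsilon(n)}{r}\leq\frac\zeta4.
\]
So among the points $x_j$ with $j\neq i$, at least $an$ lie in $B_{2r}(x_i)$, and at most $\zeta(n-1)/4$ lie in $B_{3r}(x_i)$.

Let $\theta$ be the sum of $p_{j|i}$ over those $j$ with $x_j\notin B_{3r}(x_i)$. We apply Jensen's inequality, and then the Cauchy-Schwarz inequality inside and outside this ball:
\[
\sqrt{\zeta(n-1)}
=\exp\Big(\sum_{j|j\neq i}p_{j|i}\log p_{j|i}^{-1/2}\Big)
\leq\sum_{j|j\neq i}\sqrt{p_{j|i}}
\leq\sqrt{\frac{\zeta(n-1)}{4}}+\sqrt{(n-1)\theta}.
\]
Hence $\theta\geq\zeta/4$. On the other hand, \eqref{eqn: p} gives
\[
\theta\leq\frac{n\exp(-9r^2/2\sigma_i^2)}{an\exp(-4r^2/2\sigma_i^2)}=\frac1a\exp\Big(-\frac{5r^2}{2\sigma_i^2}\Big).
\]
Therefore $\sigma_i^2\geq 5r^2/\big(2\log\frac{4}{a\zeta}\big)=:\underline\sigma^2$.
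\end{proof}

Equation \eqref{eqn: perp} does have a solution when $n>N_0$. Indeed, $e^{H(P_i)}$ is continuous in $\sigma_i$ and tends to $n-1$ as $\sigma_i\to\infty$. As $\sigma_i\to0$ it tends to the number of nearest neighbors of $x_i$, which is at most $\zeta(n-1)/4$ by the counts above. We do not need uniqueness.

\begin{Cor}\label{cor: p}
Put $C_p=\exp(\mathrm{diam}(\M)^2/2\underline\sigma^2)\geq1$. For $n>N_0$ and $i\neq j$,
\begin{equation}\label{eqn: p bounds}
\frac{C_p^{-1}}{n(n-1)}\leq p_{ij}\leq\frac{C_p}{n(n-1)}.
\end{equation}
\end{Cor}

\begin{proof}
Each exponential in \eqref{eqn: p} lies in $[C_p^{-1},1]$, so $C_p^{-1}\leq(n-1)p_{j|i}\leq C_p$.
\end{proof}

This is the definition of $C_p$ in \cite[Corollary 6.12]{JW}, with the square on the diameter, which is missing there, restored. From now on the data enter only through \eqref{eqn: p bounds}. The results below therefore hold for any $N_0$ and $\underline\sigma$ that satisfy Proposition \ref{prop: sigma}, including those chosen in \cite{JW}.

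\section{Gradient descent}

As in \cite{JW}, we study gradient descent in continuous time:
\begin{equation}\label{eqn: flow}
\frac{d\Y}{dt}=-\nabla\cost(\Y).
\end{equation}
Along a solution, $\frac{d}{dt}\cost(\Y)=-\|\nabla\cost(\Y)\|^2\leq0$. Since $\cost$ is invariant under translations, $\sum_i\nabla_{y_i}\cost=0$, and so the center of mass is constant. After a translation we may thus assume that the solution is centered.

We also have $\frac{d}{dt}\|\Y\|^2=-2\langle\Y,\nabla\cost(\Y)\rangle$, and the inner product is the derivative of the cost along dilations. Up to normalization, the formula for it is \cite[Lemma 6.4]{JW}. A short derivation also appears in \cite[proof of Theorem 1.1]{W}.

\begin{Lem}\label{lem: dilation}
Every configuration satisfies
\[
\langle\Y,\nabla\cost(\Y)\rangle=2Z\sum_{i\neq j}(q_{ij}-p_{ij})q_{ij}\geq2Z\Big(\sum_{i\neq j}q_{ij}^2-\max_{i\neq j}p_{ij}\Big).
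\]
\end{Lem}

\begin{proof}
Replace $\Y$ by $\lambda\Y$ and differentiate at $\lambda=1$. The derivative of $\log w_{ij}$ is $2(w_{ij}-1)$, so by \eqref{eqn: cost} the derivative of $\cost$ is $2\sum_{i\neq j}(q_{ij}-p_{ij})(w_{ij}-1)$. Now use $w_{ij}=Zq_{ij}$ and $\sum_{i\neq j}p_{ij}=\sum_{i\neq j}q_{ij}=1$.
\end{proof}

\section{Boundedness of $\{y_i\}$ and existence of a minimizer}

\subsection{The affinity $q_{ij}$}

We first bound $\sum q_{ij}^2$ from below when the points are spread out. This is the only step that uses the dimension of the target space.

\begin{Lem}\label{lem: q}
If $\Y\in(\R^2)^n$ satisfies $Z\leq n$, then
\[
\sum_{i\neq j}q_{ij}^2\geq\frac{1}{4n(1+\log n)^2}.
\]
\end{Lem}

\begin{proof}
Put $S=\sum_{i\neq j}w_{ij}^2$, and let $h(s)=\sum_{i\neq j}se^{-s/w_{ij}}$ for $s>0$. Then
\[
Z=\int_0^\infty\frac{h(s)}{s}\,ds,\qquad S=\int_0^\infty h(s)\,ds.
\]
Clearly $0\leq h(s)\leq n^2s$. Since $se^{-s/w}\leq w$ for $w>0$, we also have $h(s)\leq Z\leq n$.

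By the formula for the Fourier transform of a Gaussian in $\R^2$,
\[
g(s):=\sum_{j,k=1}^nse^{-s\|y_j-y_k\|^2}
=\frac1{4\pi}\int_{\R^2}e^{-\|\xi\|^2/(4s)}\Big|\sum_{j=1}^ne^{\mathrm{i}\langle\xi,y_j\rangle}\Big|^2d\xi,
\]
so $g$ is nondecreasing. Removing the diagonal terms gives $h(s)=e^{-s}(g(s)-ns)$, and hence
\[
h'(s)=e^{-s}(g'(s)-n)-h(s)\geq-2n.
\]
Consequently, for every $s>0$,
\[
S\geq\int_0^{h(s)/(2n)}\big(h(s)-2nu\big)\,du=\frac{h(s)^2}{4n},
\qquad\text{that is,}\qquad h(s)\leq2\sqrt{nS}.
\]
With $b=\sqrt{S/n}$, we conclude that
\[
Z\leq\int_0^{b/n}n^2\,ds+\int_{b/n}^{b}\frac{2\sqrt{nS}}{s}\,ds+\int_b^\infty\frac{h(s)}{b}\,ds
\leq2\sqrt{nS}\,(1+\log n).
\]
This is the claim, because $\sum_{i\neq j}q_{ij}^2=S/Z^2$.
\end{proof}

\subsection{When the configuration is large}

For $c\geq0$, define
\[
R(c)=\exp\Big(\frac{C_p}{2}\,n(n-1)\big(c+H(P)\big)\Big).
\]

\begin{Prop}\label{prop: inward}
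Suppose that
\begin{equation}\label{eqn: n}
n>N_0\qquad\text{and}\qquad\frac{n-1}{(\log n)^2}\geq8C_p^2.
\end{equation}
If $\Y$ is centered, $\cost(\Y)\leq c$ and $\|\Y\|\geq R(c)$, then $\langle\Y,\nabla\cost(\Y)\rangle>0$.
\end{Prop}

\begin{proof}
The sum $\sum_{i\neq j}p_{ij}\log(1/q_{ij})$ has nonnegative terms and is at most $c+H(P)$. By the lower bound in \eqref{eqn: p bounds}, $1/q_{ij}\leq R(c)^2$ for every pair. Thus $\|y_i-y_j\|^2\leq1/(Zq_{ij})\leq R(c)^2/Z$. As $\Y$ is centered,
\[
R(c)^2\leq\|\Y\|^2=\frac1{2n}\sum_{i\neq j}\|y_i-y_j\|^2\leq\frac{nR(c)^2}{Z}.
\]
So $Z\leq n$, and Lemma \ref{lem: q} applies.

It remains to compare constants. Since $n\geq2$ and $C_p\geq1$, condition \eqref{eqn: n} gives first $n\geq1+8(\log2)^2>4$, and then $n\geq1+8(\log5)^2>e^3$. Hence $1+\log n<\frac43\log n$, and
\begin{equation}\label{eqn: weaker}
4C_p(1+\log n)^2<8C_p^2(\log n)^2\leq n-1.
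\end{equation}
It follows that
\[
\max_{i\neq j}p_{ij}\leq\frac{C_p}{n(n-1)}<\frac1{4n(1+\log n)^2}\leq\sum_{i\neq j}q_{ij}^2,
\]
and Lemma \ref{lem: dilation} finishes the proof.
\end{proof}

\subsection{The first main theorem: boundedness of $\{y_i\}$}

\begin{Thm}\label{thm: bounded}
Let $n>N_0$ satisfy $\frac{n-1}{(\log n)^2}\geq8C_p^2$. Then, for every initial configuration, the solution of \eqref{eqn: flow} exists and is bounded on $[0,\infty)$. If it is centered and $\cost_0=\cost(\Y(0))$, then for all $i$ and all $t\geq0$,
\[
\|y_i(t)\|\leq\|\Y(t)\|\leq\max\{\|\Y(0)\|,\,R(\cost_0)\}.
\]
\end{Thm}

\begin{proof}
By translation, it suffices to treat a centered solution. As long as it exists, its cost is at most $\cost_0$. Proposition \ref{prop: inward} then gives
\[
\frac{d}{dt}\|\Y\|^2=-2\langle\Y,\nabla\cost(\Y)\rangle<0\qquad\text{whenever }\|\Y\|\geq R(\cost_0).
\]
This proves the bound on the maximal interval of existence. The vector field is smooth on $(\R^2)^n$, so a bounded solution exists for all $t\geq0$.
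\end{proof}

We also recover the explicit bound of \cite[Corollary 6.16]{JW}, which is $\|y_i(t)\|\leq\sqrt2\,R(\cost_0)$ for large $t$.

\begin{Cor}
For a centered solution in Theorem \ref{thm: bounded}, there is $\tau\geq0$ such that $\|\Y(t)\|\leq R(\cost_0)$ for all $t\geq\tau$.
\end{Cor}

\begin{proof}
By the preceding proof, the inequality persists once it holds. If it never held, Proposition \ref{prop: inward} would apply at every point of the closure of the trajectory, which is compact. Then $\frac{d}{dt}\|\Y\|^2$ would stay below a negative constant for all $t\geq0$, which is impossible.
\end{proof}

\subsection{The second main theorem: existence of a minimizer}

\begin{Thm}\label{thm: minimizer}
Let $n>N_0$ satisfy $\frac{n-1}{(\log n)^2}\geq8C_p^2$. Then $\cost$ attains its infimum over $(\R^2)^n$.
\end{Thm}

\begin{proof}
Let $c=\cost(0)$ be the cost when all points are at the origin. Given a centered $\Y$, let $\Y'$ minimize $\cost$ on the segment from $0$ to $\Y$. Then $\cost(\Y')\leq\min\{c,\cost(\Y)\}$. Shrinking $\Y'$ does not lower its cost, so $\langle\Y',\nabla\cost(\Y')\rangle\leq0$, and Proposition \ref{prop: inward} forces $\|\Y'\|<R(c)$. By translation invariance, the infimum of $\cost$ therefore equals its infimum over the compact ball $\{\|\Y\|\leq R(c)\}$, where it is attained.
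\end{proof}

\begin{Rmk}
The second condition in \eqref{eqn: n} was used only through \eqref{eqn: weaker}. Both theorems thus remain true when it is replaced by the weaker condition $n-1>4C_p(1+\log n)^2$, which is linear in $C_p$.
\end{Rmk}

\end{document}
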